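\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lk}{\mathrm{Leak}}

\title{Single-shot work of controlled Markov jump processes\\
with a fast memory: sharp long-time asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a Markov jump process on a finite connected graph whose rates obey a
kinetic bound, for instance a bound on the reduced traffic. We ask for the least
probability that the work spent in a transition of duration $T$ exceeds the free
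energy difference by more than $w$. The controller may use a finite memory of
arbitrary size and speed, and all work done on the memory is counted. We find the
asymptotics of this optimum as $T\to\infty$. For $w$ of order $T^{-1/2}$ it is
given by a Gaussian formula in which a norm replaces the thermodynamic length. For
fixed $w\neq0$ and strictly positive boundary distributions, it approaches its
quasi-static value exponentially fast. Outside a countable set of $w$, the rate is
then determined by a convex Hamilton--Jacobi inequality for thermomajorization
curves. The rate reduces to a finite-dimensional formula for small $|w|$, and for
all $w\ne0$ in two-state systems, including perfect erasure. The memory cannot be
omitted in general: for a bare two-state Glauber system with distinct positive
boundary distributions and $w<0$, the distance to the quasi-static value is of
exact order $\sqrt{\ln T/T}$.
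\end{abstract}

\section{Introduction}

The work needed to operate a nano-machine changes from one run to the next. A
device with a fixed energy budget per operation is therefore judged by how often
it overruns the budget, and its mean consumption does not determine this. The
fluctuation relations \cite{Jar97,Cro99} restrict the probability of an overrun,
but they make no reference to the time available.

For mean values the role of time is well understood. The problem posed in
\cite{ScSe07} leads, for Langevin dynamics, to optimal transport
\cite{AuMeMG11,AuGa12}. Muratore-Ginanneschi, Mej\'ia-Monasterio and Peliti
\cite{MMP} took it up for jump processes. They showed that the geometric mean of
two opposite rates, the \emph{reduced traffic}, must be constrained, since
otherwise any transition can be made instantly and without dissipation. With the
constraint, the cost is a bilinear form in the square root of the probability and
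the optimal control obeys Hamilton--Jacobi--Bellman equations. Further
developments are in \cite{ReSe21,VuSa23,MeDe26}. The conclusions of \cite{MMP}
single out the control of statistical indicators beyond the mean as a task for the
discrete dynamics.

Here we control the indicator which defines single-shot thermodynamics, namely the
probability that the work $W$ exceeds $\Delta F+w$. Energies are measured in units
of the bath temperature. When time is unlimited the problem is solved
\cite{Abe13,HoOp13,EgDaReVe15,CaMaGi16}, and the least probability is
$(1-e^{w})_{+}$. Much less is known in finite time. Browne et al.\ \cite{BrGaDaVe14}
bounded the guaranteed work of a particular erasure protocol. Miller and
Perarnau-Llobet \cite{MiPe23} optimized slow protocols in a Gaussian
approximation. They found a correction which is governed by the thermodynamic
length and decays more slowly than $T^{-1/2}$. The error exponents of
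\cite{WaReToTa26} refer to the number of copies of the system rather than to the
duration. We know of no earlier matching upper and lower bounds over all protocols
for a jump process.

We obtain such bounds by combining the two kinds of variables distinguished in
\cite{MMP}. The system has bounded traffic. It may be coupled to a finite
\emph{memory} with unconstrained traffic, which supplies no free energy. Memories
are known to enlarge the set of transitions accessible to Markovian thermal
processes \cite{CzOlKo23}. We find that a fast memory also changes the dependence
on time. The correction of \cite{MiPe23} becomes exponentially small, and the
thermodynamic length gives way to a norm which is never larger. For example, let a
bit with Glauber relaxation rate $\gamma$ be erased with a work budget
$W_{0}>\ln2$. With a fast memory, the least failure probability is
\begin{equation}\label{intro}
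\exp\Big\{-\gamma T\tanh^{2}\Big(\tfrac14\ln(e^{W_{0}}-1)\Big)+o(T)\Big\}.
\end{equation}
The protocols which achieve this work like a counterflow heat exchanger. The lower
bounds hold for all protocols, conservative or not, with or without memory.

In \S\ref{sec:jump} we describe the dynamics and its time reversal. In
\S\ref{sec:cost} we define the cost and state the main results. In \S\ref{sec:ex}
we introduce the protocols used for the upper bounds. The exponential regime is
treated in \S\ref{sec:ld} and the Gaussian regime in \S\ref{sec:clt}. In
\S\ref{sec:two} we turn to the two-state system, with and without memory. An
approximation argument is deferred to the appendix.

\section{Markov jump process with a fast memory}\label{sec:jump}

Let $\bS$ be the vertex set of a finite connected graph, $|\bS|\ge2$. Each edge
$\{x,y\}$ carries a function $\Gamma_{xy}(p,q)=\Gamma_{yx}(q,p)\geq0$ of
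$p,q\geq0$. We assume that it is continuous, concave, homogeneous of degree one,
and zero exactly when $pq=0$. It is then superadditive and nondecreasing. A rate
$k$ from $x$ to $y$ and a rate $k'$ from $y$ to $x$ satisfy the \emph{kinetic
bound} if
\begin{equation}\label{kin}
\min\{kp,\,k'q\}\leq\Gamma_{xy}(p,q)\qquad\text{for all }p,q\geq0.
\end{equation}
The main examples, whose constants may depend on the edge, are
\[
\begin{array}{lll}
\Gamma=\mathsf{G}\sqrt{pq}, & \sqrt{kk'}\leq\mathsf{G} & \text{(reduced traffic \cite{MMP})},\\[2pt]
\Gamma=\gamma\,pq/(p+q),\quad & k+k'\leq\gamma & \text{(Glauber)},\\[2pt]
\Gamma=\gamma\min\{p,q\}, & \max\{k,k'\}\leq\gamma\quad & \text{(Metropolis)}.
\end{array}
\]

A \emph{protocol} consists of a finite set $\bM$ and bounded measurable rates
$\K_{t}(b|a)$, $0\leq t\leq T$, for jumps from $a$ to $b$ in $\bS\times\bM$.
Opposite rates vanish together. Two kinds of jumps are allowed. System jumps
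$(x,i)\to(y,i)$ follow the edges and satisfy \eqref{kin} for each $i$. Memory jumps
$(x,i)\to(x,j)$ are unconstrained. The rates are fixed in advance, so there is no
external feedback. The case $|\bM|=1$ is the \emph{bare} system.

Fix probability vectors $m_{o},m_{f}$ on $\bS$, the Gibbs distributions of the
initial and final energies. The process $\xi_{t}=(x_{t},i_{t})$ starts from the
product of $m_{o}$ and the uniform law on $\bM$. We call its law $\cP$. The
released heat and the dissipated work are
\begin{equation}\label{sigma}
Q=\sum_{\text{jumps}}\ln\frac{\K_{t}(\xi_{t}|\xi_{t^-})}{\K_{t}(\xi_{t^-}|\xi_{t})},
\qquad \Sigma=Q+\ln m_{o}(x_{0})-\ln m_{f}(x_{T}).
\end{equation}
The memory is degenerate and decoupled from the system at both ends. By the first
law $\Sigma=W-\Delta F$, where $W$ is all the work done on system and memory. If
$m_{f}(x_{T})=0$ then $\Sigma=+\infty$. As in \cite{ScSe07}, the final energy is
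assigned and the law of $x_{T}$ is free. Our lower bounds hold in particular when
that law is required to be $m_{f}$, as in \cite{MMP}.

\subsection{Time reversal}

Run the rates $\K_{T-t}$ from the product of $m_{f}$ and the uniform law, and let
$\bar\cP$ be the law of the path read backwards. The usual formula for the density
of a path gives
\begin{equation}\label{crooks}
d\cP=m_{o}(x_{0})\,e^{Q/2}\,d\nu,\qquad d\bar\cP=m_{f}(x_{T})\,e^{-Q/2}\,d\nu .
\end{equation}
Here $\nu$ weighs a path by
$|\bM|^{-1}\exp\{-\int_{0}^{T}\sum_{b}\K_{t}(b|\xi_{t})dt\}$, times the reduced
traffic $\sqrt{\K_{t}(b|a)\K_{t}(a|b)}$ of each jump. Thus $\Sigma$ is the
log-likelihood ratio of $\cP$ to $\bar\cP$ \cite{Cro99}. The mass of the positive
part of $\cP-e^{w}\bar\cP$ is
\begin{equation}\label{hockey}
D(w)=\E\big(1-e^{w-\Sigma}\big)_{+},\qquad\text{and}\qquad
(1-e^{w})_{+}\leq D(w)\leq\cP(\Sigma>w).
\end{equation}
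If $\bar D$ is the same quantity for the reversed protocol, comparing the positive
and negative parts gives
\begin{equation}\label{sym}
D(w)=1-e^{w}+e^{w}\bar D(-w).
\end{equation}

\section{Failure probability as a cost functional}\label{sec:cost}

The optimal cost and its distance from the quasi-static value are
\[
\varepsilon_{T}(w)=\inf\cP(\Sigma>w),\qquad
\delta_{T}(w)=\varepsilon_{T}(w)-(1-e^{w})_{+}\geq0 .
\]
The infimum runs over all protocols of duration $T$, with any finite memory. Our
results are expressed through the Dirichlet forms
\[
\cE_{n}(\phi)=\sum_{\text{edges }\{x,y\}}\Gamma_{xy}(n_{x},n_{y})(\phi_{x}-\phi_{y})^{2},
\qquad n\in[0,\infty)^{\bS},\quad\phi\in\bR^{\bS}.
\]
They are concave, homogeneous and nondecreasing in $n$. Inequalities between
vectors are meant componentwise, and $\max_{n}$, $\min_{n}$ run over probability
vectors. For $n>0$, $\cE_n$ is the Dirichlet form in $\ell^{2}(n)$ of the generator
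\[
(\mathsf{L}_{n}\phi)_{x}=\frac1{n_{x}}\sum_{y}\Gamma_{xy}(n_{x},n_{y})(\phi_{y}-\phi_{x}).
\]

\subsection{Thresholds close to the free energy difference}

For a vector $\Delta$ with zero sum define
\[
\|\Delta\|_{n}^{2}=\sup_{u}\{2u\cdot\Delta-\cE_{n}(u)\},\qquad
\|\Delta\|_{\Gamma}=\sup\{u\cdot\Delta:\ \max_{n}\cE_{n}(u)\leq1\}.
\]
The first expression is the friction metric of slow driving at the equilibrium
state $n$ \cite{SiCr12}. Homogeneity in $u$ and the minimax theorem \cite{Sio58}
give
\begin{equation}\label{minimax}
\|\Delta\|_{\Gamma}^{2}=\sup_{u}\min_{n}\{2u\cdot\Delta-\cE_{n}(u)\}
=\min_{n}\|\Delta\|_{n}^{2}.
\end{equation}
The minimum can be approached by positive $n$, because
$\cE_{(1-\eta)n+\eta n'}\geq(1-\eta)\cE_{n}$. By \eqref{minimax},
$\|m_{o}-m_{f}\|_{\Gamma}$ is at most the thermodynamic length
$\int\|\dot m\|_{m}dt$ of any path from $m_{o}$ to $m_{f}$.

\begin{theorem}\label{thm:clt}
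Let $m_{o}\neq m_{f}$ be any probability vectors and $\mathcal N$ a standard normal
variable. For every $r\in\bR$,
\[
\lim_{T\to\infty}\sqrt T\,\varepsilon_{T}\big(r/\sqrt T\big)
=\E\Big(\sqrt2\,\|m_{o}-m_{f}\|_{\Gamma}\,\mathcal N-r\Big)_{+}.
\]
In particular $\varepsilon_{T}(0)\sim\|m_{o}-m_{f}\|_{\Gamma}/\sqrt{\pi T}$.
\end{theorem}

\subsection{Fixed thresholds}

\begin{definition}
Let $\alpha,\beta\in[0,\infty)^{\bS}$. A \emph{front} of height $I>0$ from $\alpha$
to $\beta$ is a smooth map $R(\ell,s)$ from $[0,I]\times[0,1]$ to
$[0,\infty)^{\bS}$ such that $\partial_{\ell}R>0$, $R(0,0)\geq\alpha$,
$R(I,1)\leq\beta$, and
\begin{equation}\label{HJ}
\sum_{x}\phi_{x}^{2}\,\partial_{s}R_{x}+\cE_{\partial_{\ell}R}(\phi)\geq0
\qquad\text{for all }\phi\in\bR^{\bS}.
\end{equation}
We let $I(\alpha,\beta)\in[0,\infty]$ be the supremum of the heights, or zero if
there is no front. We put
$I(\alpha,\beta^{+})=\lim_{\eta\downarrow0}I(\alpha,\beta+\eta)$.
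\end{definition}

The fronts of a given height form a convex set. In the proofs, $R_{x}(\ell,s)$ is
the Boltzmann weight of those states above $x$ whose ratio of probability to weight
exceeds $e^{-T\ell}$ at time $sT$. It is thus a thermomajorization curve
\cite{HoOp13} on a logarithmic scale, and \eqref{HJ} limits how fast such curves
can move. For $w\neq0$ we set
\begin{equation}\label{ab}
(\alpha,\beta)=(m_{o},e^{w}m_{f})\ \text{ if }w>0,\qquad
(\alpha,\beta)=(m_{f},e^{-w}m_{o})\ \text{ if }w<0 .
\end{equation}

\begin{theorem}\label{thm:ld}
For all $m_{o},m_{f}$ and $w\neq0$,
\[
I(\alpha,\beta)\leq\liminf_{T\to\infty}\frac{-\ln\delta_{T}(w)}{T}
\leq\limsup_{T\to\infty}\frac{-\ln\delta_{T}(w)}{T}\leq I(\alpha,\beta^{+}).
\]
If $m_{o},m_{f}>0$, then $I(\alpha,\beta)>0$ for every $w\neq0$, and the four
quantities are equal for all but countably many $w$.
\end{theorem}

The rate can often be found from a finite-dimensional problem. With
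$\inf\emptyset=\infty$, let
\[
\Lambda(\phi)=\max_{n}\frac{\cE_{n}(\phi)}{\sum_{x}n_{x}\phi_{x}^{2}},\qquad
I_{\star}(w)=\inf\Big\{\Lambda(\phi):\ \phi>0,\
\sum_{x}\phi_{x}^{2}(\alpha_{x}-\beta_{x})>0\Big\}.
\]

\begin{theorem}\label{thm:star}
Let $w\neq0$. Then $I(\alpha,\beta^{+})\leq I_{\star}(w)$. Moreover
$-T^{-1}\ln\delta_{T}(w)\to I_{\star}(w)$ in each of the following cases:
\begin{itemize}
\item[(i)] $1-e^{-|w|}\leq\min_{x}m(x)$, where $m=m_{f}$ if $w>0$ and $m=m_{o}$ if
$w<0$;
\item[(ii)] $|\bS|=2$, with arbitrary $m_{o}$ and $m_{f}$.
\end{itemize}
\end{theorem}

For bounded reduced traffic, $\cE_{n}$ is bilinear in the amplitude $\sqrt n$, like
the cost in \cite{MMP}. The maxima over $n$ are then largest eigenvalues $\varrho$
of symmetric matrices:
\[
\max_{n}\cE_{n}(u)=\tfrac12\varrho\big[\mathsf G_{xy}(u_{x}-u_{y})^{2}\big],\qquad
\Lambda(e^{u})=\varrho\big[\mathsf G_{xy}(\cosh(u_{x}-u_{y})-1)\big].
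\]
Related spectral distances on graphs were studied by Davies \cite{Dav93}.

\section{Control by exchangers}\label{sec:ex}

We picture the memory above each state $x$ as a half-line $z>0$ on which length
measures Boltzmann weight. This is the Gibbs rescaling of
\cite{HoOp13,EgDaReVe15}.

An \emph{exchanger} consists of a subset $\bS'\subset\bS$ and a continuous map
$Z:[\ell_{-},\ell_{+}]\times[0,T]\to\bR^{\bS'}$ such that $n=\partial_{\ell}Z$ is
continuous and positive. Unless stated otherwise $\bS'=\bS$. The exchanger defines
a jump process on $\bS\times(0,\infty)$. For neighbors $x,y\in\bS'$, it jumps
\[
\text{from }\big(x,Z_{x}(\ell,t)\big)\text{ to }\big(y,Z_{y}(\ell,t)\big)
\text{ at rate }\Gamma_{xy}(n_{x},n_{y})/n_{x},
\]
provided that $Z_{y}(\ell,t)>0$. There are no other jumps. We call the points of
the form $(x,Z_{x}(\ell,t))$ \emph{active} and the others \emph{idle}. One may
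think of the half-lines as belts sliding past one another, with probability
exchanged between points that face each other.

Lebesgue measure is reversible at each time, since the flux is
$\Gamma_{xy}(n_{x},n_{y})d\ell$ in both directions. Start the process from Lebesgue
measure, and let $\Lk(\alpha,\beta)$ be the mass of the paths with
$z_{0}<\alpha_{x_{0}}$ and $z_{T}>\beta_{x_{T}}$.

\begin{lemma}\label{lem:real}
Every exchanger satisfies $\varepsilon_{T}(w)\leq\Lk(m_{o},e^{w}m_{f})$.
\end{lemma}

The proof, in the appendix, uses only protocols with instantaneous detailed
balance. With the notation \eqref{ab}, it follows that every exchanger satisfies
\begin{equation}\label{leak}
\delta_{T}(w)\leq\Lk(\alpha,\beta).
\end{equation}
For $w>0$ this is the lemma. For $w<0$ apply the lemma to the exchanger
$e^{w}Z(\ell,T-t)$. By invariance of Lebesgue measure, its leak is $1-e^{w}$ plus
the mass of the paths with $z_{0}>m_{o}(x_0)$ and $z_{T}<e^{w}m_{f}(x_T)$. By
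reversibility and scaling, this mass is $e^{w}$ times the leak $\Lk(\alpha,\beta)$
of $Z$.

\section{Optimal control in the exponential regime}\label{sec:ld}

\subsection{A front yields a protocol}

Let $R$ be a front and $n=\partial_{\ell}R$. By \eqref{HJ}, the operator
$\mathrm{diag}(\partial_{s}R/n)-\mathsf L_{n}$ is nonnegative on $\ell^{2}(n)$. Its
ground state $\phi(\ell,s)$ is simple and positive, and therefore
\begin{equation}\label{gs}
(\mathsf L_{n}\phi)_{x}\leq\phi_{x}\,\partial_{s}R_{x}/n_{x}.
\end{equation}
Concave functions are locally Lipschitz in the open quadrant, so the normalized
ground state is Lipschitz in $(\ell,s)$.

\begin{lemma}\label{lem:front}
If $R$ is a front of height $I$ from $\alpha$ to $\beta$, the exchanger
$Z(\ell,t)=R(\ell,t/T)$ has $\Lk(\alpha,\beta)\leq Ce^{-TI}$, with $C$ independent
of $T$. The requirement $R_{y}\geq0$ may be dropped at a state $y$ where
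$\phi_{y}=\max_{x}\phi_{x}$ for all $(\ell,s)$.
\end{lemma}

\begin{proof}
Let $\lambda_{t}(x,z)$ be the density of the process started from
$\mathbf 1\{z<\alpha_{x}\}$. It does not change at idle points. At active points it
obeys
\begin{equation}\label{fw}
\partial_{t}\lambda(x,z)=\sum_{y:\,Z_{y}>0}\frac{\Gamma_{xy}(n_{x},n_{y})}{n_{x}}
\big[\lambda(y,Z_{y})-\lambda(x,z)\big].
\end{equation}
Define $\ell(x,z,t)$ by $Z_{x}(\ell,t)=z$ at active points. Put $\ell=0$ below them
and $\ell=I$ above them. Consider
\[
\bar\lambda_{t}(x,z)=C_{0}\,\phi_{x}(\ell,t/T)\,e^{-T\ell+C_{0}t/T},
\]
which is Lipschitz in $t$. At active points
$\partial_{t}\ell=-\partial_{s}R_{x}/(Tn_{x})$. Hence the total time derivative of
$\ln\phi_{x}$ is $O(1/T)$. For $C_{0}$ large we get
$\partial_{t}\ln\bar\lambda\geq\partial_{s}R_{x}/n_{x}$ at active points and
$\partial_{t}\ln\bar\lambda\geq0$ at idle points. By \eqref{gs}, $\bar\lambda$ is a
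supersolution of \eqref{fw}. This remains true if jumps to a state with maximal
$\phi$ are suppressed, because only nonnegative terms of $\mathsf L_{n}\phi$ are
then lost.

At $t=0$ we have $\ell=0$ for $z<\alpha_{x}$, so $\lambda_{0}\leq\bar\lambda_{0}$
for $C_{0}$ large. Thus $\lambda_{T}\leq\bar\lambda_{T}$. At $t=T$ we have $\ell=I$
for $z>\beta_{x}$, and $\lambda_{T}$ vanishes for $z>\max R$. Integration in $z$
gives the claim.
\end{proof}

Lemma \ref{lem:front} and \eqref{leak} prove the first inequality of Theorem
\ref{thm:ld}.

\subsection{Protocols yield a front}

We now prove the last inequality of Theorem \ref{thm:ld}. Let $0<I<I'$, with $I'$
smaller than the upper limit in the theorem. If $w>0$, then by \eqref{hockey} there
are protocols with $D(w)\leq e^{-TI'}$ along a sequence $T\to\infty$. If $w<0$,
then by \eqref{sym} the reversed protocols have this property at the threshold
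$|w|$. We may therefore assume $w>0$. All constants below are independent of the
protocol.

\paragraph{Step 1: Gibbs rescaling.}
Given $\xi_{0}$, draw $z_{0}$ uniformly from $(0,m_{o}(x_{0}))$. At each jump
$a\to b$ replace $z$ by $z'=z\,\K_{t}(b|a)/\K_{t}(a|b)$. Then $z_{T}=z_{0}e^{Q}$,
and the probability of $z_{T}>e^{w}m_{f}(x_{T})$ is exactly $D(w)$.

Let $\mu$ be the measure $dz/|\bM|$ above each state $a$, and write $\int_{x}$ for
the $\mu$-integral over $\{x\}\times\bM\times(0,\infty)$. The measure $\mu$ is
reversible, with flux
\[
dc=\K_{t}(b|a)\,d\mu(a,z)=\K_{t}(a|b)\,d\mu(b,z').
\]
Let $\lambda_{t}$ be the density of $(\xi_{t},z_{t})$ with respect to $\mu$, and
abbreviate $\lambda=\lambda_{t}(a,z)$, $\lambda'=\lambda_{t}(b,z')$. Then
$\lambda_{0}=\mathbf 1\{z<\alpha_{x}\}$ and
$\partial_{t}\lambda=\sum_{b}\K_{t}(b|a)(\lambda'-\lambda)$. For Lipschitz $C^{1}$
functions $g_{x}$ vanishing at zero, it follows that
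\begin{equation}\label{dg}
\frac{d}{dt}\sum_{x}\int_{x}g_{x}(\lambda)
=\sum_{\{a,b\}}\int(\lambda-\lambda')\big(g_{y}'(\lambda')-g_{x}'(\lambda)\big)\,dc ,
\end{equation}
where $x,y$ are the system components of $a,b$. For $f\geq0$, apply \eqref{kin} to
each $i$ and sum using superadditivity. This gives
\begin{equation}\label{flux}
\sum_{i}\int_{\{(x,i),(y,i)\}}\min\{f(\lambda),f(\lambda')\}\,dc
\leq\Gamma_{xy}\Big(\int_{x}f(\lambda),\int_{y}f(\lambda)\Big).
\end{equation}

Define
\[
R^{T}_{x}(\ell,s)=\int_{x}\min\{\lambda_{sT}\,e^{T\ell},1\}.
\]
This is nondecreasing in $\ell$, and for $0\leq\ell\leq I'$
\begin{equation}\label{bc}
R^{T}(\ell,0)=\alpha,\qquad R^{T}(\ell,1)\leq\beta+e^{T(\ell-I')}.
\end{equation}
The evolution preserves $\mu$, so by Jensen's inequality $\sum_{x}R_{x}^{T}$ is
nondecreasing in $s$. Hence $R^{T}$ is uniformly bounded for $\ell\leq I'$. In
particular $\int_{x}\omega(\lambda)\leq C$ at all times, where
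$\omega(\lambda)=\min\{\lambda e^{TI'},1\}$.

\paragraph{Step 2: the differential inequality.}
Fix $\phi>0$ and a smooth $\kappa\geq0$ with compact support in $(0,I')$. In
\eqref{dg} choose
\[
g_{x}(\lambda)=\int\kappa(\ell)\min\{\lambda e^{T\ell},\phi_{x}^{2}\}\,d\ell .
\]
A shift of $\ell$ by $T^{-1}\ln\phi_{x}^{2}$ shows that
\begin{equation}\label{gR}
\int_{x}g_{x}(\lambda)=\phi_{x}^{2}\int\kappa R_{x}^{T}\,d\ell+O(1/T).
\end{equation}
Put $\ell_{\lambda}=-T^{-1}\ln\lambda$. Then
$g_{x}'(\lambda)=\Psi(\lambda/\phi_{x}^{2})$, where
$\Psi(\lambda)=\int_{-\infty}^{\ell_{\lambda}}\kappa(\ell)e^{T\ell}d\ell$ is
nonincreasing. An integration by parts gives, for large $T$,
\begin{equation}\label{gp}
T\lambda\,g_{x}'(\lambda)=\phi_{x}^{2}\,\kappa(\ell_{\lambda})
+O\big(\omega(\lambda)/T\big).
\end{equation}

Since $\Psi$ is monotone, the integrand in \eqref{dg} can be negative only if
$\lambda-\lambda'$ and $\lambda/\phi_{x}^{2}-\lambda'/\phi_{y}^{2}$ have opposite
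signs. This never happens for a memory jump. For a system jump it forces
$\lambda'/\lambda$ to lie between $1$ and $\phi_{y}^{2}/\phi_{x}^{2}$. In that case
let $\kappa_{*}$ be the smaller of $\kappa(\ell_{\lambda})$ and
$\kappa(\ell_{\lambda'})$, and let $\omega_{*}$ be the smaller of $\omega(\lambda)$
and $\omega(\lambda')$. The two values of $\omega$ are comparable, and the two
values of $\kappa$ differ by $O(\omega_{*}/T)$. By \eqref{gp}, $T$ times the
integrand equals
\[
\kappa_{*}\Big(\phi_{y}^{2}\frac{\lambda}{\lambda'}
+\phi_{x}^{2}\frac{\lambda'}{\lambda}-\phi_{x}^{2}-\phi_{y}^{2}\Big)
+O(\omega_{*}/T)\ \geq\ -\kappa_{*}(\phi_{x}-\phi_{y})^{2}-C\omega_{*}/T .
\]
We apply \eqref{flux} to both terms. With $s=t/T$ and
$N_{x}=\int_{x}\kappa(\ell_{\lambda})$, the result is
\begin{equation}\label{main}
\frac{d}{ds}\sum_{x}\int_{x}g_{x}(\lambda)\geq-\cE_{N}(\phi)-C/T .
\end{equation}
Moreover, \eqref{gp} with $\phi_{x}=1$ shows that
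\begin{equation}\label{NR}
\int\kappa\,\partial_{\ell}R_{x}^{T}\,d\ell=\int_{x}T\lambda\Psi(\lambda)=N_{x}+O(1/T).
\end{equation}

\paragraph{Step 3: passage to the limit.}
Extend $\lambda$, and hence $R^{T}$, as a constant in $s$ on each side of $[0,1]$.
Inequality \eqref{main} persists, as its right side is negative. Let $\kappa_{0}$
and $\kappa_{1}$ be smooth probability densities with compact supports in
$(0,I'-I)$ and $(-\sigma,\sigma)$. On $[0,I]\times[-\sigma,1+\sigma]$ put
\[
\rho^{T}(\ell,s)=\iint\kappa_{0}(\ell')\kappa_{1}(s')R^{T}(\ell+\ell',s+s')\,d\ell'ds'.
\]
Each derivative of $\rho^{T}$ is bounded uniformly in $T$. A subsequence therefore
converges with all derivatives to some $\rho\geq0$ with
$\partial_{\ell}\rho\geq0$. By \eqref{bc}, $\rho(0,-\sigma)=\alpha$ and
$\rho(I,1+\sigma)\leq\beta$.

Take $\kappa=\kappa_{0}(\cdot-\ell)$ in \eqref{main} and average in $s$ against
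$\kappa_{1}$. On the left, move the derivative onto $\kappa_1$ and use \eqref{gR}.
On the right, use \eqref{NR} and the continuity and concavity of $\cE_{n}$ in $n$.
We obtain
\[
\sum_{x}\phi_{x}^{2}\,\partial_{s}\rho_{x}^{T}+\cE_{\partial_{\ell}\rho^{T}}(\phi)\geq-o(1).
\]
So $\rho$ satisfies \eqref{HJ} for all $\phi>0$. It does so for all real $\phi$ by
continuity and because $\cE_{n}(|\phi|)\leq\cE_{n}(\phi)$.

Inequality \eqref{HJ} is preserved by adding $\eta\ell/I$ to each component, which
makes $\partial_{\ell}\rho$ positive. It is also preserved by a common dilation of
$\ell$ and $s$. We thus have a front of height $I/(1+2\sigma)$ from $\alpha$ to
$\beta+\eta$. As $\sigma,\eta>0$ are arbitrary, $I(\alpha,\beta^{+})\geq I$. This
proves the last inequality of Theorem \ref{thm:ld}.

\subsection{Affine fronts}

Let $n\geq0$ and $I>0$. The affine map
\begin{equation}\label{affine}
R(\ell,s)=\alpha+\ell n+s(\beta-\alpha-In)
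\end{equation}
has $R(0,0)=\alpha$ and $R(I,1)=\beta$. It is nonnegative if $\beta\geq In$. It
satisfies \eqref{HJ} if and only if
\begin{equation}\label{lmi}
\cE_{n}(\phi)\geq\sum_{x}\phi_{x}^{2}(\alpha_{x}-\beta_{x}+In_{x})
\qquad\text{for all }\phi .
\end{equation}

\begin{proof}[End of the proof of Theorem \ref{thm:ld}]
Let $m_{o},m_{f}>0$. Since $\sum_{x}(\alpha_{x}-\beta_{x})<0$ and the graph is
connected, the form $\cE_{n}(\phi)-\sum\phi_{x}^{2}(\alpha_{x}-\beta_{x})$ is
positive definite when $n$ is a large constant vector. Then \eqref{affine} is a
front for small $I$, so $I(\alpha,\beta)>0$.

On each half-line, $I(\alpha,\beta)$ is a nondecreasing function of $|w|$. Since
$\beta>0$, its one-sided limit bounds $I(\alpha,\beta^{+})$. Hence
$I(\alpha,\beta^{+})=I(\alpha,\beta)$ at every point of continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:star}]
Let $R$ be a front of height $I$ from $\alpha$ to $\beta+\eta$, and let $\phi>0$.
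By \eqref{HJ}, the function $F=\sum\phi_{x}^{2}R_{x}$ satisfies
$\partial_{s}F+\Lambda(\phi)\partial_{\ell}F\geq0$. If $\Lambda(\phi)\leq I$, it
follows that
\[
\sum\phi_{x}^{2}\alpha_{x}\leq F(0,0)\leq F(\Lambda(\phi),1)\leq F(I,1)
\leq\sum\phi_{x}^{2}(\beta_{x}+\eta).
\]
When $\sum\phi_{x}^{2}(\alpha_{x}-\beta_{x})>0$ this is impossible for small
$\eta$. Thus $I(\alpha,\beta^{+})\leq I_{\star}$.

It remains to construct exchangers. If $\alpha\leq\beta$, the exchanger with
$\bS'=\emptyset$ has no leak, so $\delta_{T}(w)=0$, in agreement with
$I_{\star}=\infty$. Otherwise $I:=I_{\star}$ is finite, and we may assume $I>0$.
Let $\mathcal H$ be the set of probability vectors $h$ with
$h\cdot(\alpha-\beta)\geq0$. The positive $h$ with strict inequality are dense in
$\mathcal H$. Hence
\[
\max_{n}\big\{\cE_{n}(\sqrt h)-I\,n\cdot h\big\}\geq0\qquad\text{for all }h\in\mathcal H .
\]
The expression in braces is continuous, concave in $n$ and convex in $h$. By the
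minimax theorem, a single probability vector $n$ makes it nonnegative on all of
$\mathcal H$. The constraint defining $\mathcal H$ is strictly feasible, so there
is a Lagrange multiplier $\theta\geq0$ with
\[
\cE_{n}(\sqrt h)-I\,n\cdot h\geq\theta\,h\cdot(\alpha-\beta)\qquad\text{for all }h\geq0 .
\]
Constant $h$ shows that $\theta>0$. Replacing $n$ by $n/\theta$ we obtain
\eqref{lmi}. With $\phi\equiv1$ it gives
\begin{equation}\label{mass}
I\sum_{x}n_{x}\leq e^{|w|}-1 .
\end{equation}

Let $\bS'$ be the support of $n$. For $x\notin\bS'$, \eqref{lmi} applied to the
indicator of $x$ gives $\alpha_{x}\leq\beta_{x}$, so these states can stay idle
without leaking. On each connected component of $\bS'$ we use \eqref{affine}, for
which \eqref{HJ} holds.

In case (i), $\beta_{x}\geq e^{|w|}-1\geq In_{x}$ by \eqref{mass}, so $R\geq0$. In
case (ii), the ground state $\phi$ does not depend on $(\ell,s)$, and each state
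either minimizes or maximizes it. At a minimizing state \eqref{gs} gives
$\partial_{s}R_{x}\geq0$, hence $R_{x}\geq0$. At a maximizing state no sign
condition is needed. In both cases Lemma \ref{lem:front} and \eqref{leak} give
$\delta_{T}(w)\leq Ce^{-TI_{\star}}$.
\end{proof}

\section{Gaussian limit}\label{sec:clt}

In this section $w=r/\sqrt T$, and we prove Theorem \ref{thm:clt}.

\subsection{Upper bound}

Fix a probability vector $n>0$. Let $p(s)$, $0\leq s\leq1$, be a smooth path of
probability vectors from $m_{o}$ to $m_{f}$ which is positive for $0<s<1$. Put
$A(s)=e^{ws}p(s)$, and let $C_{0}$ bound $|A_{x}'/n_{x}|$ for all $T\geq1$. We use
the exchanger
\[
Z_{x}(\ell,t)=A_{x}(t/T)+n_{x}\ell,\qquad|\ell|\leq2C_{0}.
\]
In the coordinate $\ell=(z-A_{x}(t/T))/n_{x}$, Lebesgue measure is $n_{x}d\ell$.
Jumps do not change $\ell$, and between jumps $\dot\ell=-A_{x}'/(Tn_{x})$. The leak
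is the mass of the paths with $\ell_{0}<0<\ell_{T}$. Only $\ell_{T}\leq C_{0}$ can
contribute, and then the path stays active.

By reversibility we can generate the path backwards from time $T$ with the same
rates. We couple it to the stationary chain $X$ with generator $\mathsf L_{n}$. Let
\[
Y(s)=-\int_{s}^{1}\frac{A'_{X_{s'T}}(s')}{n_{X_{s'T}}}\,ds',\qquad
B(s)=\min_{x}\frac{A_{x}(s)}{n_{x}}\geq0 .
\]
If $\ell_{T}>Y(s)-B(s)$ for all $s$, no jump is suppressed, and then
$\ell_{0}=\ell_{T}-Y(0)$. Integrating over $\ell_{T}>0$ and using Lemma
\ref{lem:real}, we get
\begin{equation}\label{up}
\varepsilon_{T}(w)\leq\E\max\Big\{0,\ Y(0),\ \max_{s}\big(Y(s)-B(s)\big)\Big\}.
\end{equation}

We have $A'=e^{ws}(p'+wp)$. Under $n$, the function $p'/n$ has mean zero and $p/n$
has mean one. Solving $-\mathsf L_{n}u_{s}=p'(s)/n$ writes the contribution of $p'$
to $\sqrt T\,Y$ as a martingale increment plus $O(T^{-1/2})$, in the usual way
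\cite{KiVa86}. Here $\cE_{n}(u_{s})=\|p'(s)\|_{n}^{2}$. By the martingale central
limit theorem and the ergodic theorem, $\sqrt T\,Y$ converges in law in $C[0,1]$ to
a Gaussian process $\mathcal Y$. It has $\mathcal Y(1)=0$, and $\mathcal Y(0)$ has
mean $-r$ and variance $2\int_{0}^{1}\|p'\|_{n}^{2}ds$. By Doob's inequality,
$\sqrt T\max|Y|$ is bounded in $L^{2}$.

Since $\sqrt T\,B\to\infty$ locally uniformly on $(0,1)$, the right side of
\eqref{up}, multiplied by $\sqrt T$, tends to $\E\,\mathcal Y(0)_{+}$. Now let $p$
tend in $C^{1}$ to the straight segment, and optimize $n$ by \eqref{minimax}. This
gives the upper bound in Theorem \ref{thm:clt}.

\subsection{Lower bound}

Take any protocol and a nonconstant $u$ with $\max_{n}\cE_{n}(u)\leq1$. Regard $u$
as a function on $\bS\times\bM$, and put
\[
V_{t}=\int_{0}^{t}\sum_{b}\K_{t'}(b|\xi_{t'})\,(u_{b}-u_{\xi_{t'}})^{2}\,dt'.
\]
The rates may be arbitrarily large, so $V_{T}$ has no pathwise bound. It is,
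however, controlled on the paths common to $\cP$ and $\bar\cP$.

\begin{lemma}\label{lem:fk}
For $v>2$ there is $c>0$, independent of the protocol and of $T$, such that
$\sqrt{\cP\bar\cP}\,(V_{T}\geq vT)\leq e^{-cT}$.
\end{lemma}

\begin{proof}
By \eqref{crooks} and the Feynman--Kac formula,
$\int e^{\eta V_{T}}d\sqrt{\cP\bar\cP}$ is a matrix element of the time-ordered
exponential of symmetric matrices $\mathsf H_{t}$. It is taken between the unit
vectors $\sqrt{m_{o}/|\bM|}$ and $\sqrt{m_{f}/|\bM|}$. The off-diagonal entries of
$\mathsf H_{t}$ are nonnegative, so its largest eigenvalue is attained on a unit
vector $\psi\geq0$. With $J=\K_{t}(b|a)\psi_{a}^{2}$ and
$J'=\K_{t}(a|b)\psi_{b}^{2}$,
\[
\psi\cdot\mathsf H_{t}\psi=\sum_{\{a,b\}}
\Big[\eta(u_{a}-u_{b})^{2}(J+J')-\big(\sqrt J-\sqrt{J'}\big)^{2}\Big].
\]
Fix $v'\in(2,v)$. There is $C$ such that
$J+J'\leq v'\min\{J,J'\}+C(\sqrt J-\sqrt{J'})^{2}$. Choose $\eta>0$ with
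$\eta C(u_{a}-u_{b})^{2}\leq1$ for all $a,b$, and set
$n_{x}=\sum_{i}\psi_{(x,i)}^{2}$. By \eqref{kin} and superadditivity,
$\psi\cdot\mathsf H_{t}\psi\leq\eta v'\cE_{n}(u)\leq\eta v'$. The matrix element is
thus at most $e^{\eta v'T}$, and Markov's inequality concludes the proof.
\end{proof}

We test $\cP$ against $\bar\cP$ with a statistic that is even under time reversal.
It comes from the forward--backward martingale decomposition of Lyons and Zheng
\cite{LyZh88}. We need its law up to an error $o(T^{-1/2})$, so we first cancel the
third moment of its jumps by adding noise.

Fix $L\geq1$. Given the path, generate for each $b$ Poisson marks of value
$-L(u_{b}-u_{\xi_{t}})$ with intensity $L^{-3}\K_{t}(b|\xi_{t})$. Let $N_{t}$ be
their compensated sum up to time $t$. We use the same conditional law under $\cP$
and $\bar\cP$, so the likelihood ratio is unchanged. Put
\[
M_{t}=u_{\xi_{t}}-u_{\xi_{0}}
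-\int_{0}^{t}\sum_{b}\K_{t'}(b|\xi_{t'})(u_{b}-u_{\xi_{t'}})\,dt'+N_{t}.
\]
Under $\cP$ this is a martingale with bounded jumps and
$\langle M\rangle_{t}=(1+1/L)V_{t}$. The sum of the cubes of its jumps has zero
compensator. The sum of their fourth powers has compensator at most $CV_{t}$. The
two quantities $2u_{\xi_{0}}+M_{T}$ and $V_{T}$ do not change when the path, the
marks and the protocol are all reversed.

Let $\Phi$ be the normal distribution function, $\zeta\in\bR$, and
$v_{1}>(1+1/L)v$. The function
\[
F(y,q)=\Phi\Big(\frac{\zeta\sqrt{v_{1}}+y}{\sqrt{v_{1}-q}}\Big)
\]
solves $\partial_{q}F+\frac12\partial_{y}^{2}F=0$ and has bounded derivatives for
$0\le q\leq(1+1/L)v$. Let $\tau$ be the first time at which $V_{t}=vT$, or $T$ if
there is none. Define
\[
\vartheta=F\big((2u_{\xi_{0}}+M_{\tau})/\sqrt T,\ \langle M\rangle_{\tau}/T\big)\in[0,1].
\]
Apply Dynkin's formula and expand to fourth order in the jumps. The second-order
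term cancels against $\partial_qF$ and the third-order term vanishes. The remainder
is $O(V_{\tau}/T^{2})$. Uniformly in the protocol, therefore,
\[
\E\vartheta=\sum_{x}m_{o}(x)\,\Phi\big(\zeta+2u_{x}/\sqrt{v_{1}T}\big)+O(1/T).
\]
The same construction in reversed time gives $\bar\vartheta\in[0,1]$, whose mean
under $\bar\cP$ is the same expression with $m_{f}$. On $\{V_{T}<vT\}$ we have
$\vartheta=\bar\vartheta$.

Let $\pi=\min\{\cP,e^{w}\bar\cP\}\leq e^{w/2}\sqrt{\cP\bar\cP}$. The measure
$\cP-\pi$ has mass $D(w)$. By Lemma \ref{lem:fk},
\[
\E\vartheta-e^{w}\bar\E\bar\vartheta\leq D(w)+\int(\vartheta-\bar\vartheta)\,d\pi
\leq\cP(\Sigma>w)+e^{w/2-cT}.
\]
Consequently
\[
\liminf_{T\to\infty}\sqrt T\,\varepsilon_{T}(r/\sqrt T)\geq
\frac{2}{\sqrt{v_{1}}}\,u\cdot(m_{o}-m_{f})\,\Phi'(\zeta)-r\,\Phi(\zeta).
\]
Let $v\downarrow2$, $L\to\infty$ and $v_{1}\downarrow2$, and optimize $u$. With
$\sigma=\sqrt2\|m_{o}-m_{f}\|_{\Gamma}$, the right side becomes
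$\sigma\Phi'(\zeta)-r\Phi(\zeta)$. At $\zeta=-r/\sigma$ this equals
$\E(\sigma\mathcal N-r)_{+}$, which completes the proof of Theorem
\ref{thm:clt}. \qed

\section{Example: the two-state system}\label{sec:two}

\subsection{Erasure with a fast memory}

Let $\bS=\{0,1\}$ and $\phi_{0}^{2}/\phi_{1}^{2}=e^{h}$. Maximizing over $n$ gives
$\Lambda=2\mathsf G\sinh^{2}(h/4)$ for bounded reduced traffic and
$\Lambda=\gamma\tanh^{2}(h/4)$ for the Glauber bound.

For perfect erasure $m_{o}=(\frac12,\frac12)$, $m_{f}=(0,1)$ and $\Delta F=\ln2$. A
run fails if the bit is not reset or if the work exceeds $W_{0}=\ln2+w$. For
$W_{0}>0$, $W_{0}\neq\ln2$, the infimum defining $I_{\star}$ is approached at
$e^{h}=e^{W_{0}}-1$. By Theorem \ref{thm:star}(ii), the exact rate in the two cases
is
\[
I_{\star}=2\mathsf G\sinh^{2}\Big(\tfrac14\ln(e^{W_{0}}-1)\Big),\qquad
I_{\star}=\gamma\tanh^{2}\Big(\tfrac14\ln(e^{W_{0}}-1)\Big).
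\]
This proves \eqref{intro}. For $0<W_{0}<\ln2$, the same formulas give the rate at
which the best success probability approaches $e^{W_{0}}/2$.

At Landauer's value $W_{0}=\ln2$, Theorem \ref{thm:clt} gives the failure
probabilities $(2\pi\mathsf GT)^{-1/2}$ and $(\pi\gamma T)^{-1/2}$ to leading order.
In the Glauber case $\|m_{o}-m_{f}\|_{\Gamma}=\gamma^{-1/2}$, whereas the
thermodynamic length is $\frac\pi2\gamma^{-1/2}$. The exchanger works at the most
mobile state $n=(\frac12,\frac12)$ throughout, even when the bit is almost erased.

\subsection{Comparison with the bare system}

The next result shows that exponential convergence can fail without the memory. It
also confirms, for all protocols of this model, the slow convergence predicted in
\cite{MiPe23}, and gives its exact order.

\begin{theorem}\label{thm:bare}
Let $|\bS|=2$ with the Glauber bound, let $m_{o}\neq m_{f}$ be positive, and let
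$w<0$. There are $c,C>0$ such that, for large $T$,
\[
c\sqrt{\frac{\ln T}{T}}\ \leq\ e^{w}-\sup_{|\bM|=1}\cP(\Sigma\leq w)\ \leq\
C\sqrt{\frac{\ln T}{T}} .
\]
\end{theorem}

\begin{proof}
By \eqref{crooks}, $e^{w}-\cP(\Sigma\leq w)=e^{w}\bar\E\chi(\Sigma-w)$, where
$\chi(y)=1$ for $y>0$ and $\chi(y)=1-e^{y}$ for $y\leq0$.

The dynamics can be generated as follows. At the points $t_{1}<\dots<t_{N}$ of a
Poisson process of intensity $k_{t}+k_{t}'\leq\gamma$, the state is redrawn from
the instantaneous equilibrium law. Call these laws $\pi_{1},\dots,\pi_{N}$, and put
$\pi_{0}=m_{o}$, $\pi_{N+1}=m_{f}$. If $x_{j}$ is the state after $j$ points, then
\[
\Sigma=\sum_{j=0}^{N}\ln\frac{\pi_{j}(x_{j})}{\pi_{j+1}(x_{j})}.
\]
Under $\bar\cP$, given the points, the $x_{j}$ are independent with laws
$\pi_{j+1}$.

\emph{Lower bound.} Condition on points with $N+1\leq2\gamma T$, an event of
probability at least $\frac12$ for large $T$. Let $e_{j}$ be the log-odds of
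$\pi_{j}$. The $j$-th term takes two values at distance $d_{j}=|e_{j+1}-e_{j}|$.
Put $d=|e_{0}-e_{N+1}|>0$ and
$\mathcal J=\{j:|e_{j+1}-e_{N+1}|<d\}$. Then $\sum_{\mathcal J}d_{j}\geq d$. For
$j\in\mathcal J$, both values have probability bounded below in terms of $m_{o}$
and $m_{f}$.

For $\mathcal B\subset\mathcal J$, let $S_{\mathcal B}$ be the centered sum of the
terms in $\mathcal B$, and let $d_{\mathcal B}^{2}=\sum_{\mathcal B}d_{j}^{2}$. The
variance of $S_{\mathcal B}$ is comparable to $d_{\mathcal B}^{2}$ and its fourth
moment is $O(d_{\mathcal B}^{4})$. By H\"older's inequality, its positive and
negative parts both have mean comparable to $d_{\mathcal B}$. The Paley--Zygmund
inequality then gives $c_{0}\in(0,1)$ such that each of the events
$S_{\mathcal B}\geq c_{0}d_{\mathcal B}$ and $S_{\mathcal B}\leq0$ has probability
at least $c_{0}$.

Split $\mathcal J$ into $q=\lfloor\ln T/(4\ln(1/c_{0}))\rfloor$ blocks, possibly
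empty, of size at most $3\gamma T/q$. By independence and the Cauchy--Schwarz
inequality,
\[
S_{\mathcal J}\geq y:=c_{0}d\sqrt{q/(3\gamma T)}
\]
with probability at least $c_{0}^{q}\geq T^{-1/4}$. Given the terms outside
$\mathcal J$, we have $\Sigma-w=S_{\mathcal J}+b$ with $b$ constant. If $b>-y$,
then $\chi=1$ with probability at least $T^{-1/4}$. If $b\leq-y$, then
$\chi\geq1-e^{-y}$ with probability at least $c_{0}$. In both cases the lower bound
follows.

\emph{Upper bound.} We use the protocol of \cite{CaMaGi16,MiPe23}, with total rate
$\gamma$. Let $p_{t}$ be the equilibrium probability of state $1$, and
$y=C_{1}\sqrt{\ln T/T}$. During the first half of the time, move $p_{t}$ from
$m_{o}(1)$ to $1-e^{w-y}$. Then switch it to $T^{-1/2}$, and during the second half
move it to $m_{f}(1)$. On each half let $\arcsin\sqrt{p_{t}}$ be linear in time.

With probability $1-O(1/T)$, the lengths $\tau_{j}$ of the intervals between the
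points satisfy $\max\tau_{j}\leq C\ln T$ and $\sum\tau_{j}^{2}\leq CT$. Condition on
such points. The term whose interval contains $T/2$ equals $w-y+O(T^{-1/2})$,
except with probability $O(T^{-1/2})$. Every other term is $O(\tau_{j}T^{-3/4})$,
with mean and variance $O(\tau_{j}^{2}/T^{2})$. For $C_{1}$ large, Bernstein's
inequality bounds the modulus of their sum by $y/2$, except with probability
$O(1/T)$. Hence $w-2y\leq\Sigma\leq w$ with $\bar\cP$-probability $1-O(T^{-1/2})$,
and $\bar\E\chi\leq2y+O(T^{-1/2})$.
\end{proof}

\section{Conclusions}

We have determined how the least probability of exceeding a work budget depends on
a long but finite duration, for jump processes with bounded kinetics and a fast
memory. Close to the free energy difference, the answer is set by the friction
metric at its most favorable base point. At a fixed distance from it, the answer is
set by the Hamilton--Jacobi inequality \eqref{HJ}. For bounded reduced traffic, the
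explicit formulas involve only largest eigenvalues of matrices on the state space.

The results are asymptotic in $T$, and we have not estimated the size or the speed
of the memory that they require. We have not decided when the rate in Theorem
\ref{thm:ld} equals $I_{\star}$ outside the cases of Theorem \ref{thm:star}. For
bare systems our lower bounds remain valid, but Theorem \ref{thm:bare} shows that
they need not be sharp. The optimum for a general bare network remains open.

\appendix
\section{Realization of an exchanger with a finite memory}

We prove Lemma \ref{lem:real}. We give each state of $\bS\times\bM$ a piecewise
constant Boltzmann weight, and use rates in detailed balance with the weights. The
initial weights are $m_{o}(x)/|\bM|$ and the final ones are $m_{f}(x)/|\bM|$. Then
$\Sigma$ is the total work, that is, the sum of $\ln(v/v')$ over all changes
$v\to v'$ in the weight of the occupied state.

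\paragraph{The basic operation.}
Let $\mathcal C\subset\{x\}\times\bM$, and let $v,v'$ be positive weights on
$\mathcal C$. Switch off all jumps except those inside $\mathcal C$. Pass through
the weights $v^{1-j/q}(v')^{j/q}$, $j=0,\dots,q$, and thermalize $\mathcal C$ at
each of them. If the process is outside $\mathcal C$, nothing happens. If it is
inside, the work is a sum of $q$ independent terms. Its variance is $O(1/q)$ and
its mean tends to $\ln(\sum v/\sum v')$. The final law on $\mathcal C$ is
proportional to $v'$. This is the usual quasi-static process \cite{Abe13}. Since
memory rates are unconstrained, it can be performed to any accuracy in any positive
time.

We will use finitely many such operations, with $\bM$ large enough to provide spare
states. Spare states have a weight $\eta$, which we send to zero. All errors in
work, probability and duration can thus be made as small as we wish, and we ignore
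them from now on.

\paragraph{Partitions.}
Fix $z_{*}$ larger than $1$, $e^{w}$ and $\max Z$. For each $x$ we represent a
finite partition of $(0,z_{*})$ into intervals by memory states, one for each
interval, with weight equal to its length. The basic operation can split a state,
merge states, or move a state to another label, all at zero work. So we can pass
from one partition to another through their common refinement. The effect is to
redraw $z$ uniformly in its current interval and then to record the new interval
which contains it.

At the start we merge the whole memory above $x$ into one state of weight
$m_{o}(x)$, representing $(0,m_{o}(x))$. We then give an unoccupied state the weight
of the remaining interval. Neither step costs work. If $m_{o}(x)=0$, only the second
step is needed.

At the end we fix $w'<w$ and pass to the partition with the single cut
$e^{w'}m_{f}(x)$. We reduce the weight of the upper interval to $\eta$, which costs
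nothing unless it is occupied. If $m_{f}(x)>0$, the basic operation then restores
the uniform weights $m_{f}(x)/|\bM|$ at work $w'$. Thus $\Sigma\leq w$ unless
$z_{T}>e^{w'}m_{f}(x_{T})$.

\paragraph{The dynamics in between.}
Divide $[0,T]$ into $J$ equal slots and $[\ell_{-},\ell_{+}]$ into $J^{2}$ equal
pieces. In the slot beginning at $t_{j}$, use above $x\in\bS'$ those images of the
pieces under $Z_{x}(\cdot,t_{j})$ which lie in $(0,\infty)$. Give images of the same
piece the same memory label. Complete these to partitions of mesh $O(J^{-2})$ above
every $x\in\bS$. Between images of the same piece at neighboring states, with
lengths $v_{x}$ and $v_{y}$, use the rate $\Gamma_{xy}(v_{x},v_{y})/v_{x}$. These
rates satisfy detailed balance. They satisfy \eqref{kin} by homogeneity and
monotonicity of $\Gamma_{xy}$. All other rates vanish, and no work is done during
the slot.

The rates are bounded uniformly in $J$. We can therefore generate this process and
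that of the exchanger from the same $z_{0}$, by thinning the same Poisson clocks.
The redrawings displace $z$ by $O(1/J)$ in total. The rates and jump maps converge
locally uniformly to those of the exchanger, away from the points where
$\ell=\ell_{\pm}$ or some $Z_{y}$ vanishes. At each time these points are finite in
number, and the exchanger process has density at most one. Almost surely it avoids
them whenever a clock rings. By induction over the rings, $(x_{T},z_{T})$ converges
almost surely as $J\to\infty$. Using the bound on the density once more, we obtain
\[
\varepsilon_{T}(w)\leq\Lk(m_{o},e^{w'}m_{f})\leq\Lk(m_{o},e^{w}m_{f})+e^{w}-e^{w'}.
\]
Letting $w'\uparrow w$ proves the lemma. \qed

\end{document}
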